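\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\fD}{\mathfrak{D}}

\begin{document}

\title{A Short Proof of Metric Subregularity and Linear Convergence of the Augmented Lagrangian Method for Total Generalized Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual of image restoration with total generalized variation (TGV) minimizes a convex quadratic over a product of Euclidean balls. H.~Sun proved that its subdifferential is metrically subregular at a strictly complementary solution, and deduced a local linear rate for the inexact augmented Lagrangian method. We give a short, self-contained proof of both results. For subregularity, one algebraic identity and one application of the triangle inequality replace the calm intersection theorem, Hoffman's bound and bounded linear regularity. The resulting error bound is global and has an explicit modulus, so it applies at whichever solution the iterates approach. A two-pixel example shows that strict complementarity cannot be omitted.
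\end{abstract}

\paragraph{Key words.} Total generalized variation, augmented Lagrangian method, metric subregularity, strict complementarity, linear convergence

\paragraph{AMS subject classifications.} 65K10, 49J52, 90C25

\section{Introduction}

Total generalized variation \cite{BKP} regularizes an image by balancing its first and second derivatives. Sun \cite{Sun} proposed to solve a strongly convex version of the TGV restoration problem by the augmented Lagrangian method (ALM), with a semismooth Newton solver for the subproblems. By the work of Rockafellar \cite{Roc1,Roc2} and Luque \cite{Luq}, the multipliers of ALM converge linearly once the subdifferential of the dual objective satisfies an error bound. The difficulty for TGV is to establish this bound, since the dual constraints are not polyhedral and the dual solution need not be unique.

Theorem~2 of \cite{Sun} provides the bound under a complementarity assumption, and Theorem~3 of \cite{Sun} is the resulting convergence theorem. The proof follows the approach of \cite{ZS,YYZZ}. It reduces subregularity to the calmness of an auxiliary map, and then combines the calm intersection theorem \cite{KK}, the subregularity of the normal cone of a ball, and Hoffman's bound \cite{Hof}. Isotropic total variation is treated with the same theorem in \cite{SunTV}.

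The shortest earlier route that we know is through Drusvyatskiy and Lewis \cite[Theorems 3.3 and 4.2]{DL}. They describe the solution set as an intersection by Fenchel duality, and use the calculus of relative interiors to verify the hypothesis of the bounded linear regularity theorem \cite{BBL}. They then combine that theorem with quadratic growth of each summand of the objective. After checking the growth of the indicator function of a ball, one obtains from their results our Theorem~\ref{thm:sub} with an unspecified constant. The conic error bounds of Ding and Udell \cite{DU} and the recent framework of Ding, Lu and Yang \cite{DLY} also rest on bounded linear regularity.

Our contribution is a proof that needs none of these results. Since the objective and the constraints are both quadratic, the optimality gap is exactly a positive semidefinite quadratic form plus a nonnegative slack term. The kernel of this form lets us write down a solution close to any given feasible point. The two ingredients are classical: the identity is the one behind the optimality conditions for trust region subproblems \cite{MS}, and restoring feasibility by moving towards a strictly feasible point is Robinson's device \cite{Rob}. We also prove the convergence theorem in full. That part is a condensed form of the arguments in \cite{Roc1,Roc2,Luq} (see also \cite{LDZ}), and we claim no new idea in it.

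Section~\ref{sec:tgv} fixes the model and the method, and section~\ref{sec:inner} estimates the error of one inexact step. Section~\ref{sec:conv} contains the two theorems. Section~\ref{sec:ex} gives the example, and section~\ref{sec:end} concludes.

\section{TGV and the augmented Lagrangian method}\label{sec:tgv}

On a grid of $m$ pixels, let $U=\mathbb{R}^m$, $V=(\mathbb{R}^2)^m$ and $W=(\mathbb{R}^3)^m$. The factors of $W$ represent symmetric $2\times2$ matrices and carry the inner product $\mu^1\tilde\mu^1+\mu^2\tilde\mu^2+2\mu^3\tilde\mu^3$. All norms, gradients and adjoints refer to these Euclidean structures. We write $|\cdot|$ for the norm at one pixel, $\|\cdot\|$ for the norm on a product space, and $\|\cdot\|_1$ for the sum of the pixel norms. Let $\nabla:U\to V$ and $\mE:V\to W$ be the discrete gradient and symmetrized gradient. The problem studied in \cite{Sun} is
\begin{equation}\label{eq:P}
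\min_{u\in U,\,w\in V}\ \frac12\|Ku-f_0\|^2+\frac\nu2\|\nabla u\|^2+\frac a2\|w\|^2+\alpha_1\|\nabla u-w\|_1+\alpha_0\|\mE w\|_1, \tag{P}
\end{equation}
where $a,\alpha_0,\alpha_1>0$, $\nu\ge0$, $K$ is linear, and $H:=K^*K+\nu\nabla^*\nabla$ is positive definite.

Put $x=(u,w)$, $A=\diag(H,aI)$, $b=(K^*f_0,0)$ and $\|x\|_A^2=\langle Ax,x\rangle$. Define $B$ by $B^*x=(\nabla u-w,\mE w)$. We split each $\xi=(\lambda,\mu)\in V\times W$ into its $2m$ pixel blocks $\xi_i$, and set $r_i=\alpha_1$ for the blocks of $\lambda$ and $r_i=\alpha_0$ for those of $\mu$. With
\[
C:=\{\xi : |\xi_i|\le r_i \text{ for all } i\},\qquad
S(h):=\sum_i r_i|h_i|=\max_{\xi\in C}\,\langle\xi,h\rangle\quad(h\in V\times W),
\]
the objective of \eqref{eq:P} is $J(x)+S(B^*x)$, where $J(x):=\frac12\|x\|_A^2-\langle b,x\rangle+\frac12\|f_0\|^2$. The dual problem is
\begin{equation}\label{eq:D}
\min_\xi\ \fD(\xi):=q(\xi)+\mathcal{I}_C(\xi),\qquad q(\xi):=\frac12\|B\xi-b\|_{A^{-1}}^2-\frac12\|f_0\|^2, \tag{D}
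\end{equation}
where $\mathcal{I}_C$ is the indicator function of $C$. Its solution set $\mX=(\partial\fD)^{-1}(0)$ is nonempty and compact. We have $\partial\fD=q'+\mN_C$, where $q'$ is the gradient of $q$ and $\mN_C$ is the normal cone. With $x(\xi):=A^{-1}(b-B\xi)$, differentiating and completing the square give
\begin{equation}\label{eq:square}
q'(\xi)=-B^*x(\xi),\qquad J(x)+\langle\xi,B^*x\rangle=\frac12\|x-x(\xi)\|_A^2-q(\xi).
\end{equation}

The augmented Lagrangian for the constraint $h=B^*x$ is
\[
L_\sigma(x,h;\xi):=J(x)+S(h)+\langle\xi,B^*x-h\rangle+\frac\sigma2\|B^*x-h\|^2 ,
\]
where $h$ collects the two auxiliary variables of \cite{Sun}. Take any $\xi^0$ and nondecreasing step sizes $0<\sigma_k\to\sigma_\infty<\infty$. At step $k$, ALM computes an approximate minimizer $(x^{k+1},h^{k+1})$ of $\Phi_k:=L_{\sigma_k}(\cdot,\cdot\,;\xi^k)$ and sets
\begin{equation}\label{eq:update}
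\xi^{k+1}=\xi^k+\sigma_k(B^*x^{k+1}-h^{k+1}).
\end{equation}
The stopping criteria, with $\epsilon_k,\delta_k\ge0$, are those of \cite{Roc2,Sun}:
\begin{align}
\Phi_k(x^{k+1},h^{k+1})-\inf\Phi_k&\le\frac{\epsilon_k^2}{2\sigma_k}, &\sum_k\epsilon_k&<\infty, \tag{A}\label{eq:A}\\
\Phi_k(x^{k+1},h^{k+1})-\inf\Phi_k&\le\frac{\delta_k^2}{2\sigma_k}\|\xi^{k+1}-\xi^k\|^2, &\sum_k\delta_k&<\infty. \tag{B1}\label{eq:B}
\end{align}
The algorithm ALM-PDP of \cite{Sun} obtains $x^{k+1}$ and $\xi^{k+1}$ by Newton iterations and recovers $h^{k+1}$ from \eqref{eq:update}, so it is of this form. Nothing below depends on the inner solver.

\section{Inexact solution of the subproblem}\label{sec:inner}

The following version of \cite[Proposition 6]{Roc2} compares one ALM step with a proximal step on $\fD$. It also controls the primal error.

\begin{lemma}\label{lem:step}
Fix $\sigma>0$ and $\xi\in V\times W$, and let $\hat\xi$ be the minimizer of $\fD+\frac1{2\sigma}\|\cdot-\xi\|^2$. Then $\hat x:=x(\hat\xi)$ and $\hat h:=B^*\hat x+(\xi-\hat\xi)/\sigma$ minimize $\Phi:=L_\sigma(\cdot,\cdot\,;\xi)$. Moreover, for every $(x,h)$ and $\xi^+:=\xi+\sigma(B^*x-h)$,
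\begin{equation}\label{eq:step}
\sigma\|x-\hat x\|_A^2+\|\xi^+-\hat\xi\|^2\le2\sigma\bigl(\Phi(x,h)-\inf\Phi\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Optimality of $\hat\xi$ means $(\xi-\hat\xi)/\sigma\in\partial\fD(\hat\xi)$. By \eqref{eq:square}, this says $\hat h\in\mN_C(\hat\xi)$, that is, $\hat\xi\in C$ and $S(\hat h)=\langle\hat\xi,\hat h\rangle$. For $y=B^*x-h$ we have
\[
\langle\xi,y\rangle+\frac\sigma2\|y\|^2=\langle\hat\xi,y\rangle+\frac1{2\sigma}\|\xi^+-\hat\xi\|^2-\frac1{2\sigma}\|\xi-\hat\xi\|^2 .
\]
Together with \eqref{eq:square} at $\hat\xi$, this gives
\[
\Phi(x,h)+q(\hat\xi)+\frac1{2\sigma}\|\xi-\hat\xi\|^2
=\frac12\|x-\hat x\|_A^2+\bigl[S(h)-\langle\hat\xi,h\rangle\bigr]+\frac1{2\sigma}\|\xi^+-\hat\xi\|^2 .
\]
The three terms on the right are nonnegative, and all vanish at $(\hat x,\hat h)$. Their sum therefore equals $\Phi(x,h)-\inf\Phi$.
\end{proof}

\section{Convergence of the augmented Lagrangian method}\label{sec:conv}

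\begin{definition}[Metric subregularity \cite{DR}]
The map $\partial\fD$ is \emph{metrically subregular} at $\xi^*\in\mX$ for the origin, with modulus $\kappa\ge0$, if
\begin{equation}\label{eq:subreg}
\dist(\xi,\mX)\le\kappa\|v\|
\end{equation}
for all $(\xi,v)$ in a neighborhood of $(\xi^*,0)$ with $v\in\partial\fD(\xi)$.
\end{definition}

Let $\bar\xi\in\mX$. Since $-q'(\bar\xi)\in\mN_C(\bar\xi)$ and $C$ is a product of balls, there are numbers $t_i\ge0$ such that
\begin{equation}\label{eq:kkt}
q'(\bar\xi)_i=-t_i\bar\xi_i,\qquad t_i\bigl(r_i-|\bar\xi_i|\bigr)=0 .
\end{equation}

\begin{assumption}[Strict complementarity]\label{ass}
There is a solution $\bar\xi\in\mX$ such that, for each $i$, either $|\bar\xi_i|<r_i$ or $t_i>0$.
\end{assumption}

\begin{remark}\label{rem:ass}
This is Assumption~1 of \cite{Sun} as it is used there. Its wording asks for a nonzero normal vector at each block on the boundary of its ball. The proof in \cite{Sun} takes that vector to be the corresponding block of $-q'(\bar\xi)$, which is the condition $t_i>0$. If any normal vector were allowed, the assumption would always hold, and section~\ref{sec:ex} shows that the subregularity claim would then be false.
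\end{remark}

Let $G$ be the Hessian of $q$, so that $G=B^*A^{-1}B$ in \eqref{eq:D}. Define the positive semidefinite operator $Q$ by
\[
(Qd)_i:=(Gd)_i+t_id_i .
\]
Let $c$ be its smallest positive eigenvalue, and let $\rho:=\min\{r_i-|\bar\xi_i| : t_i=0\}$, which is positive under Assumption~\ref{ass}. If $Q=0$, take $c=1$. If all $t_i$ are positive, take $\rho=1$.

The next theorem allows any convex quadratic $q$, and thus includes the general dual problem of \cite[Theorem 2]{Sun}.

\begin{theorem}\label{thm:sub}
Let $\fD=q+\mathcal{I}_C$ with $q$ a convex quadratic, and suppose that Assumption~\ref{ass} holds. Then for all $\xi\in C$ and all $v\in\partial\fD(\xi)$,
\begin{equation}\label{eq:bound}
\dist(\xi,\mX)\le M\|v\|,\qquad M:=\frac2c\Bigl(1+\frac{\|\xi-\bar\xi\|^2}{\rho^2}\Bigr).
\end{equation}
In particular, $\partial\fD$ is metrically subregular for the origin at $\bar\xi$ and at every other point of $\mX$, with the common modulus $\bar\kappa:=\frac2c\bigl(1+4\rho^{-2}\sum_ir_i^2\bigr)$.
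\end{theorem}

\begin{proof}
Put $d=\xi-\bar\xi$. By \eqref{eq:kkt} and $-2\langle\bar\xi_i,d_i\rangle=|d_i|^2+|\bar\xi_i|^2-|\xi_i|^2$, every $\xi\in C$ satisfies
\begin{equation}\label{eq:key}
2\bigl(\fD(\xi)-\min\fD\bigr)=\langle Gd,d\rangle-2\sum_it_i\langle\bar\xi_i,d_i\rangle
=\langle Qd,d\rangle+\sum_it_i\bigl(r_i^2-|\xi_i|^2\bigr).
\end{equation}
Write $d=n+e$ with $n\in\ker Q$ and $e\perp\ker Q$, and put $\varepsilon=\|e\|$. The right side of \eqref{eq:key} is at least $c\varepsilon^2$. We claim that
\[
z:=\bar\xi+\frac{\rho}{\rho+\varepsilon}\,n
\]
is a solution. If $t_i>0$, then $t_i|n_i|^2\le\langle Qn,n\rangle=0$, so $z_i=\bar\xi_i$. If $t_i=0$, then
\[
(\rho+\varepsilon)|z_i|=|\rho\xi_i-\rho e_i+\varepsilon\bar\xi_i|\le\rho r_i+\rho\varepsilon+\varepsilon(r_i-\rho)=(\rho+\varepsilon)r_i .
\]
Hence $z\in C$, and the right side of \eqref{eq:key} vanishes when $\xi$ is replaced by $z$. So $z\in\mX$.

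Since $\xi-z=e+\frac{\varepsilon}{\rho+\varepsilon}n$ is an orthogonal sum, \eqref{eq:key} and the subgradient inequality give
\[
\|\xi-z\|^2\le\Bigl(1+\frac{\|d\|^2}{\rho^2}\Bigr)\varepsilon^2\le M\bigl(\fD(\xi)-\fD(z)\bigr)\le M\|v\|\,\|\xi-z\| .
\]
This proves \eqref{eq:bound}. Finally, $M\le\bar\kappa$ on $C$, and $\partial\fD$ is empty outside $C$.
\end{proof}

We now obtain \cite[Theorem 3]{Sun}.

\begin{theorem}\label{thm:alm}
Let $(x^k,h^k,\xi^k)$ be generated by ALM for \eqref{eq:P} with criterion \eqref{eq:A}.
\begin{enumerate}
\item[(i)] The sequence is bounded and converges to a point $(x^*,h^*,\xi^*)$ that is a saddle point of $L_\sigma$ for every $\sigma>0$. Here $x^*$ is the unique solution of \eqref{eq:P}, $h^*=B^*x^*$ and $\xi^*\in\mX$.
\item[(ii)] Under Assumption~\ref{ass}, $\partial\fD$ is metrically subregular at $\xi^*$ for the origin. If $\kappa$ is any modulus there and \eqref{eq:B} also holds, then for all large $k$,
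\begin{equation}\label{eq:rate}
\dist(\xi^{k+1},\mX)\le\theta_k\dist(\xi^k,\mX),\qquad
\theta_k:=\frac{\kappa(\kappa^2+\sigma_k^2)^{-1/2}+\delta_k}{1-\delta_k},
\end{equation}
and $\theta_k\to\kappa(\kappa^2+\sigma_\infty^2)^{-1/2}<1$. For $\kappa=\bar\kappa$, \eqref{eq:rate} holds for every $k$ with $\delta_k<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat\xi^k$ be the point of Lemma~\ref{lem:step} for $\xi=\xi^k$ and $\sigma=\sigma_k$. Then $v^k:=(\xi^k-\hat\xi^k)/\sigma_k\in\partial\fD(\hat\xi^k)$. For $z\in\mX$ we have $\langle v^k,\hat\xi^k-z\rangle\ge\fD(\hat\xi^k)-\fD(z)\ge0$, and therefore
\begin{equation}\label{eq:fejer}
\|\hat\xi^k-z\|^2+\|\hat\xi^k-\xi^k\|^2\le\|\xi^k-z\|^2 .
\end{equation}

(i) By \eqref{eq:step} and \eqref{eq:A}, $\|\xi^{k+1}-\hat\xi^k\|\le\epsilon_k$. Thus
\[
\|\xi^{k+1}-z\|-\epsilon_k\le\|\hat\xi^k-z\|\le\|\xi^k-z\| .
\]
As $\sum\epsilon_k<\infty$, the sequences $\|\xi^k-z\|$ and $\|\hat\xi^k-z\|$ converge to a common finite limit. By \eqref{eq:fejer}, $\hat\xi^k-\xi^k\to0$, and so $v^k\to0$. Since $\partial\fD$ has closed graph, the bounded sequence $(\xi^k)$ has a cluster point $\xi^*\in\mX$. Taking $z=\xi^*$ shows that $\xi^k\to\xi^*$ and $\hat\xi^k\to\xi^*$.

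Again by \eqref{eq:step} and \eqref{eq:A}, $\|x^{k+1}-x(\hat\xi^k)\|_A\le\epsilon_k/\sqrt{\sigma_0}$. Hence $x^k\to x^*:=x(\xi^*)$, and \eqref{eq:update} gives $h^k\to h^*:=B^*x^*$. Now apply Lemma~\ref{lem:step} with $\xi=\xi^*$, for which $\hat\xi=\xi^*$. It shows that $(x^*,h^*)$ minimizes $L_\sigma(\cdot,\cdot\,;\xi^*)$. Since $L_\sigma(x^*,h^*;\cdot)$ is constant, we have a saddle point. Restricting to $h=B^*x$ shows that $x^*$ solves \eqref{eq:P}, whose objective is strongly convex.

(ii) Subregularity at $\xi^*$ is Theorem~\ref{thm:sub}. Put $d_k=\dist(\xi^k,\mX)$, $p_k=\dist(\hat\xi^k,\mX)$ and $s_k=\|\hat\xi^k-\xi^k\|$. Choosing $z\in\mX$ nearest to $\xi^k$ in \eqref{eq:fejer} gives $p_k^2+s_k^2\le d_k^2$. Since $(\hat\xi^k,v^k)\to(\xi^*,0)$, \eqref{eq:subreg} gives $\sigma_kp_k\le\kappa s_k$ for large $k$. If $\kappa=\bar\kappa$, this holds for all $k$ by \eqref{eq:bound}. Consequently
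\[
p_k\le\kappa(\kappa^2+\sigma_k^2)^{-1/2}d_k,\qquad s_k\le d_k .
\]
By \eqref{eq:step} and \eqref{eq:B},
\[
\|\xi^{k+1}-\hat\xi^k\|\le\delta_k\|\xi^{k+1}-\xi^k\|\le\delta_k\|\xi^{k+1}-\hat\xi^k\|+\delta_kd_k .
\]
For $\delta_k<1$ we conclude that $d_{k+1}\le p_k+\delta_k(1-\delta_k)^{-1}d_k\le\theta_kd_k$. The limit of $\theta_k$ follows from $\delta_k\to0$.
\end{proof}

\begin{remark}
The rate requires subregularity at the limit $\xi^*$, which can be any point of $\mX$ and need not be strictly complementary. Theorem~2 of \cite{Sun} is stated at $\bar\xi$ only, whereas \eqref{eq:bound} covers every possible limit. For the statement at $\bar\xi$ alone, the proof of Theorem~\ref{thm:sub} is shorter still. If $\|\xi-\bar\xi\|\le\rho$, then $z=\bar\xi+n$ is already feasible, and the modulus is $2/c$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:alm} uses no upper bound on $\sigma_k$. If $\sigma_k\to\infty$, then $\theta_k\to0$ and $\dist(\xi^k,\mX)$ converges superlinearly.
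\end{remark}

\section{An example without strict complementarity}\label{sec:ex}

Consider an image of two horizontally adjacent pixels. Use the usual forward differences, set to zero where they would leave the grid. Let $K=I$, $\nu=0$, $\alpha_0=1$, $\alpha_1=2$ and $f_0=(1,-1)$. In this section subscripts denote pixels and superscripts denote components. Then
\[
\nabla^*\lambda=(-\lambda_1^1,\lambda_1^1),\qquad (\mE^*\mu)_2=-(\mE^*\mu)_1=(\mu_1^1,\mu_1^3).
\]
The equation $B\xi=b$ reads $\nabla^*\lambda=f_0$ and $\lambda=\mE^*\mu$. It forces $\mu_1^1=1$, so its solutions in $C$ are exactly the points with
\[
\lambda_2=-\lambda_1=(1,0),\qquad\mu_1=(1,0,0),\qquad|\mu_2|\le1 .
\]
As such points exist, they form $\mX$. On $\mX$ we have $q'=0$ and $|\mu_1|=\alpha_0$, so Assumption~\ref{ass} fails.

Take any point of $\mX$ and replace $\mu_1$ by $(\cos s,\sin s,0)$ to obtain $\xi(s)\in C$. The operator $B$ does not involve the second component of $\mu_1$, so $B\xi(s)-b=O(s^2)$ as $s\to0$. Thus $v(s):=q'(\xi(s))\in\partial\fD(\xi(s))$ satisfies $\|v(s)\|=O(s^2)$, while $\dist(\xi(s),\mX)\ge|\sin s|$. Hence $\partial\fD$ is not metrically subregular for the origin at any solution.

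\section{Discussion and conclusions}\label{sec:end}

The error bound behind the linear convergence of ALM for TGV follows from the identity \eqref{eq:key}. Its modulus is expressed through the radii, the smallest positive eigenvalue $c$ of $Q$, and the slack $\rho$ of the inactive constraints. These last two quantities depend on a solution, so the bound is not an a priori estimate. The proof uses no property of $\nabla$ or $\mE$ beyond linearity, and so it applies equally to the isotropic total variation model of \cite{SunTV}. The local convergence of the inner Newton iteration is a separate question, which we have not considered.

\end{document}
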